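# Criteria satisfying the principle of optimality: a characterization by Bolza and maximum running costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic programming applies to Bolza costs and to maximum running costs. We ask whether the principle of optimality allows objectives of any other nature. We consider an autonomous real-valued criterion defined on all relaxed arcs of bounded speed in $\mathbb R^N$, under three assumptions. The criterion is continuous. Its value never increases when a piece of an arc is replaced by a piece with the same end points, any duration and no larger cost. It does not saturate when a loop is repeated. We prove that such a criterion ranks the arcs with given end points lexicographically, up to a sign: first by a maximum running cost, and then, on at most countably many levels of this maximum, by a Bolza cost. The function under the maximum is upper semicontinuous and the Lagrangians are continuous. With explicit compatibility conditions, the description is also sufficient. No formula, differentiability or growth condition is assumed for the criterion.

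## KEYWORDS

Principle of optimality; Bolza cost; Maximum running cost; Multi-objective optimal control; Integral representation.

## 1 Introduction

Two types of objective are standard in deterministic optimal control:

$$\varphi(\mathbf y(T))+\int_0^T\ell(\mathbf y(s),\mathbf u(s))\,ds\qquad\text{and}\qquad\max_{s\in[0,T]}\psi(\mathbf y(s)).$$

The first leads to a Hamilton-Jacobi-Bellman equation. The second leads to an obstacle problem [4] and is used to treat state constraints [3]. Chorobura and Zidani [6] regard them as objectives of different nature, and characterize the Pareto front of the problem in which both are minimized.

Both costs obey the principle of optimality: improving a piece of a trajectory cannot make the whole trajectory worse. This raises the question of how many natures there are.

This paper answers the question for autonomous criteria that are continuous on relaxed arcs, obey the principle for pieces of arbitrary duration, and do not saturate along repeated loops. Theorem 6.1 shows that every such criterion ranks the arcs with given end points, up to a sign, in the lexicographic order of a pair

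$$\Big(\max_s\psi(\mathbf y(s)),\ \int L(\mathbf y(s),\mathbf u(s))\,ds\Big).$$

The integral is present on at most countably many levels of the maximum, and the Lagrangian depends on the level. A change of sign turns the maximum into a minimum. Thus, within this class, there is no third nature. The class does not contain discounted or truncated costs; see Section 8.

The replacement property is the monotonicity condition of Mitten [15], called isotonicity in routing theory [18]. It is usually taken as a sufficient condition for dynamic programming. Broad classes of recursive costs, with unspecified aggregators, are studied in discrete time in [13, 11].

Converse results are known in other settings. Strictly separable preferences on product spaces are additive, by theorems of Debreu [8] and Gorman [10], but strictness excludes the maximum. Segal and Sobel [17] characterize the minimum, the maximum and the sum of finitely many numbers, using symmetry and invariance axioms.

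The closest algebraic result is the classification of semigroups on an interval by Mostert and Shields [16], see also [14]. We apply it to the loops based at one point. In our setting, costs are compared only between arcs with the same end points, so each point has its own composition law. The task is to connect these laws and to produce the functions $\psi$ and $L$ on the state space. Our use of characters of commutative semigroups is in the spirit of [12].

On the analytic side, integral and supremal representation theorems [5, 1] assume additivity or its supremal counterpart from the start. The integral theorems also assume growth bounds. Theorem 4.1 gives a continuous Lagrangian from additivity and continuity alone. For linear functionals of currents, the corresponding fact is the representation of charges by De Pauw, Moonens and Pfeffer [9]. Here the cost may also depend on time spent and, nonlinearly, on the control.

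Section 2 introduces arcs and criteria. Section 3 states the assumptions and defines the structures that appear in the classification. Section 4 proves the integral representation. Section 5 studies the semigroups of loops, and Section 6 proves the main theorem. Consequences for optimal control are given in Section 7, examples in Section 8, and final remarks in Section 9.

**Notations.** The Euclidean norm is $|\cdot|$, and $\overline B_r$ is the closed ball of radius $r$ centered at $0$. The set of probability measures on $U$ is $\mathcal P(U)$. Pairs of extended real numbers are ordered lexicographically, except when Pareto optimality is mentioned. We set $\inf\emptyset=+\infty$.

## 2 Arcs and criteria

Let $U$ be a compact metric space. Let $v:U\to\mathbb R^N$ be continuous, with $0$ in the interior of the convex hull of $v(U)$.

**Definition 2.1 (Arcs).** *An arc is a triple $\gamma=(x,\tau,\mu)$, where $x\in\mathbb R^N$, $\tau\ge0$ and $\mu:[0,\tau]\to\mathcal P(U)$ is measurable. Its trajectory is*

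$$\mathbf y(s)=x+\int_0^s\!\!\int_Uv(u)\,\mu_t(du)\,dt .$$

*The arcs from $x$ to $x'$, of all durations, form the set $\mathcal A(x,x')$. A loop at $x$ is an element of $\mathcal A(x,x)$, and $1_x$ is the loop of duration $0$. A criterion is a real function $J$ on the set of all arcs.*

We write $\alpha\beta$ for the arc $\alpha$ followed by $\beta$. An arc *lies in* a set if its trajectory does. We also write

$$\int_\gamma L=\int_0^\tau\!\!\int_UL(\mathbf y(s),u)\,\mu_s(du)\,ds .$$

Arcs converge when their initial points and durations converge and the measures $\mu_s(du)\,ds$ converge weakly. This is the usual topology of relaxed controls [19]. In it, trajectories converge uniformly and concatenation is continuous. The arcs with $(x,\tau)$ in a compact set form a compact set. The arcs with piecewise constant ordinary controls are dense.

Barycentric coordinates in a small simplex give $r>0$ and a continuous map $w\mapsto\nu_w$ from $\overline B_r$ to $\mathcal P(U)$ with $\int v\,d\nu_w=w$. Put $\kappa=r/\max|v|\le1$. We will use three consequences.

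- The segment from $x$ to $x'$, travelled at speed $r$, is an arc $\sigma_{x,x'}$. It depends continuously on $(x,x')$, and $\sigma_{x,x}=1_x$.
- Every arc $\gamma$ has a return arc $\bar\gamma$, with trajectory $s\mapsto\mathbf y(\tau-\kappa s)$.
- Each $\mathcal A(x,x')$ is path connected. Indeed, one can equalize two durations by waiting at $x'$ with the control $\nu_0$, and then take convex combinations of the controls.

**Remark 2.2.** This setting contains every control system $\dot{\mathbf y}=f(\mathbf y,\mathbf u)$ with compact control set $U_0$, on a region where $|f|\le R$. Take $U=\overline B_R\times U_0$ and $v(w,u)=w$. A trajectory of the system is then the arc with control $(f(\mathbf y,\mathbf u),\mathbf u)$. The system need not be controllable. What we require is that the criterion be given on all arcs, independently of the system, as the two costs of [6] are.

## 3 Problem statement

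We want to determine all criteria that satisfy the following hypotheses.

**(H₁)** $J$ is continuous.

**(H₂)** If $\gamma$ and $\gamma'$ have the same end points, then, whenever the concatenations are defined,

$$J(\gamma)\le J(\gamma')\ \Longrightarrow\ J(\alpha\gamma\beta)\le J(\alpha\gamma'\beta).$$

**(H₃)** If a loop $\lambda$ satisfies $J(\lambda\lambda)\ne J(\lambda)$, then $J(\lambda\lambda\lambda)\neq J(\lambda\lambda)$.

Hypothesis (H₂) is the principle of optimality. Hypothesis (H₃) excludes saturation: if a second lap changes the cost, so does a third. The three hypotheses hold for both costs of [6], and they hold for $-J$ whenever they hold for $J$.

The hypotheses are preserved when $J$ is replaced by $h(x,x',J)$, with $h$ continuous and strictly increasing in its last argument. They can therefore determine only the ranking on each set $\mathcal A(x,x')$. In particular, terminal costs will not appear in the formulas. We write $\gamma\sim\gamma'$ when the two arcs have the same end points and the same cost.

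**Definition 3.1 (Bolza-max structure).** *A Bolza-max structure consists of:*

- *an upper semicontinuous function $\psi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$;*
- *a sign $\varepsilon:\mathbb R^N\to\{-1,1\}$, locally constant on $\{\psi<+\infty\}$;*
- *at most countably many distinct pairs $(c_i,O_i)$, called plateaus, where $c_i\in\mathbb R$ and $O_i\subset\mathbb R^N$ is nonempty, open and connected;*
- *continuous functions $L_i:O_i\times U\to\mathbb R$.*

*These data must satisfy:*

**(S₁)** *$\psi\le c_i$ on $O_i$, and $\psi>c_i$ on the boundary of $O_i$.*

**(S₂)** *If a loop $\lambda$ in $O_i$ meets $\{\psi<c_i\}$, then $\int_\lambda L_i\ge0$. If it lies in $\{\psi<c_i\}$, then $\int_\lambda L_i=0$.*

Given such a structure, put $\Psi(\gamma)=\max_s\psi(\mathbf y(s))$. We say that $\gamma$ is *on plateau $i$* if it lies in $O_i$ and $\Psi(\gamma)=c_i$. By (S₁),

$$\text{an arc that meets }O_i\text{ and satisfies }\Psi\le c_i\text{ lies in }O_i.\tag{1}$$

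Hence distinct plateaus of the same level are disjoint, and an arc is on at most one plateau. Define

$$\Phi(\gamma)=\begin{cases}\int_\gamma L_i&\text{if }\gamma\text{ is on plateau }i,\\ 0&\text{if }\gamma\text{ is on no plateau,}\end{cases}\qquad\Theta(\gamma)=(\Psi(\gamma),\Phi(\gamma)).$$

The structure *represents* $J$ if, for all $x,x'$ and all $\gamma,\gamma'\in\mathcal A(x,x')$,

$$\varepsilon(x)J(\gamma)\le\varepsilon(x)J(\gamma')\iff\Theta(\gamma)\le\Theta(\gamma').\tag{2}$$

**Proposition 3.2.** *A criterion represented by a Bolza-max structure satisfies (H₂) and (H₃).*

*Proof.* Hypothesis (H₃) follows from $\Theta(\lambda^n)=(\Psi(\lambda),n\Phi(\lambda))$.

Let $\Gamma=\alpha\gamma\beta$ and $\Gamma'=\alpha\gamma'\beta$. We show that $\Theta(\gamma)\le\Theta(\gamma')$ implies $\Theta(\Gamma)\le\Theta(\Gamma')$. Clearly $\Psi(\Gamma)\le\Psi(\Gamma')$. Suppose that equality holds. By (1), either neither arc is on a plateau, and there is nothing to prove, or both are on the same plateau $i$.

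In the latter case we need $\int_\gamma L_i\le\int_{\gamma'}L_i$. If $\Psi(\gamma)=c_i$, this is the assumption. If $\Psi(\gamma)<c_i$, then (S₂) gives

$$\int_{\gamma'}L_i-\int_\gamma L_i=\int_{\gamma'\bar\gamma}L_i-\int_{\gamma\bar\gamma}L_i\ge0 .$$

If $\Psi(\alpha)<+\infty$, the sign is the same at both ends of $\alpha$, and (H₂) follows from (2). Otherwise $\Theta(\Gamma)=\Theta(\Gamma')=(+\infty,0)$, so $\Gamma\sim\Gamma'$. $\square$

## 4 Integral representation of additive costs

A functional $A$ on arcs is *additive* if $A(\alpha\beta)=A(\alpha)+A(\beta)$. A continuous additive functional need not be differentiable along trajectories, since it may be the increment of an arbitrary continuous function. The next theorem shows that this is the only obstruction to an integral formula.

**Theorem 4.1.** *Let $O\subset\mathbb R^N$ be open. Let $A$ be a real additive functional on the arcs lying in $O$, whose restriction to the set of all loops in $O$ is continuous. Then there are a continuous function $L:O\times U\to\mathbb R$ and a function $\zeta:O\to\mathbb R$ such that*

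$$A(\gamma)=\int_\gamma L+\zeta(x')-\zeta(x)\tag{3}$$

*for every arc $\gamma$ in $O$ from $x$ to $x'$.*

*Proof.* In the first three steps, $K\subset O$ is a closed ball with center $x_0$.

**Step 1.** We show that for every $\eta>0$ there is a continuous $L$ on $K\times U$ with

$$\Big|A(\lambda)-\int_\lambda L\Big|\le\eta\,\tau(\lambda)\quad\text{for all loops }\lambda\text{ in }K.\tag{4}$$

Choose a slightly larger concentric closed ball $K'\subset O$. For an arc $\gamma$ in $K'$ from $x$ to $x'$, put

$$\hat A(\gamma)=A(\sigma_{x_0,x}\,\gamma\,\sigma_{x',x_0})-A(\sigma_{x_0,x'}\,\sigma_{x',x_0})=A(\gamma)+A(\sigma_{x_0,x})-A(\sigma_{x_0,x'}).$$

The first expression shows that $\hat A$ is continuous. The second shows that it is additive and agrees with $A$ on loops.

Let $\rho$ be a smooth probability density supported near $0$, and let $\gamma+z$ denote the translated arc. For arcs in an open neighborhood of $K$, define

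$$A_\rho(\gamma)=\int\rho(z)\,\hat A(\gamma+z)\,dz .$$

This functional is continuous and additive. For small $t$, let $a(x,t,u)$ be its value on the arc with initial point $x$, duration $t$ and constant control $u$. Since $a$ is a convolution in $x$, both $a$ and $\nabla_xa$ are continuous.

Additivity gives $a(x,t+s,u)=a(x,t,u)+a(x+tv(u),s,u)$. Integrating over $s\in[0,\delta]$, for a fixed small $\delta>0$, we get

$$\delta\,a(x,t,u)=\int_t^{t+\delta}a(x,s,u)\,ds-\int_0^\delta a(x+tv(u),s,u)\,ds .$$

Thus $a$ has a right derivative at $t=0$, namely the continuous function

$$L(x,u)=\frac1\delta\Big(a(x,\delta,u)-\int_0^\delta\nabla_xa(x,s,u)\cdot v(u)\,ds\Big).$$

By additivity, the right derivative at time $t$ is $L(x+tv(u),u)$. Hence $A_\rho(\gamma)=\int_\gamma L$ for piecewise constant controls, and by density for all arcs in $K$.

The arcs in $K'$ of duration at most $1$ form a compact set. If the support of $\rho$ is small enough, we therefore have $|A_\rho-\hat A|\le\eta$ on the arcs in $K$ of duration at most $1$. Cutting $\lambda^n$ into such arcs gives

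$$n\Big|A(\lambda)-\int_\lambda L\Big|\le\eta\,(n\tau(\lambda)+1).$$

Dividing by $n$ and letting $n\to\infty$ proves (4).

**Step 2.** Let $L$ be continuous on $K\times U$, with $|\int_\lambda L|\le\eta\,\tau(\lambda)$ for all loops in $K$. We show that there is a $C^1$ function $\phi$ with

$$|L(x,u)-\nabla\phi(x)\cdot v(u)|\le6\eta/\kappa\quad\text{on }K\times U.\tag{5}$$

We smooth an action potential, as in [7]. Let $\phi_0(x)$ be the infimum of $\int_\gamma(L+\eta)$ over the arcs in $K$ from $x_0$ to $x$. Closing these arcs with $\sigma_{x,x_0}$ shows that $\phi_0$ is finite. For every arc $\gamma$ in $K$ from $x$ to $x'$,

$$\phi_0(x')-\phi_0(x)\le\int_\gamma(L+\eta).$$

So $\phi_0$ is Lipschitz continuous, and $\nabla\phi_0(x)\cdot v(u)\le L(x,u)+\eta$ for almost every $x$ and all $u$.

Take $\theta<1$ close to $1$ and mollify $\theta^{-1}\phi_0(x_0+\theta(x-x_0))$. By uniform continuity of $L$, we obtain a function $\phi$, smooth near $K$, such that

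$$\tilde L:=L+2\eta-\nabla\phi\cdot v\ge0\quad\text{on }K\times U.$$

Fix $(x,u)$. The probability measure $\mu=(\kappa\delta_u+\nu_{-\kappa v(u)})/(1+\kappa)$ has zero mean velocity, so it defines a stationary loop at $x$. Hence

$$\frac\kappa{1+\kappa}\,\tilde L(x,u)\le\int_U\tilde L(x,\cdot)\,d\mu\le3\eta,$$

which gives (5).

**Step 3.** Let $L_n$ satisfy (4) with $\eta=2^{-n}$. Apply Step 2 to $L_{n+1}-L_n$, with $\eta=2^{1-n}$, and call the resulting function $\phi_n$. The series

$$L=L_1+\sum_{n\ge1}\big(L_{n+1}-L_n-\nabla\phi_n\cdot v\big)$$

converges uniformly on $K\times U$. The gradient terms have zero integral on loops, so $\int_\lambda L=A(\lambda)$ for all loops in $K$. The additive functional $A-\int L$ vanishes on loops. It is therefore the increment of $\zeta(x)=A(\sigma_{x_0,x})-\int_{\sigma_{x_0,x}}L$. This proves (3) in $K$.

**Step 4.** Take a locally finite cover of $O$ by open balls $B_j$ in which (3) holds, with data $(L^j,\zeta^j)$. In $B_j\cap B_k$, the increment of $\zeta^j-\zeta^k$ along an arc is the integral of $L^k-L^j$. Using segments parallel to the axes, we see that $\zeta^j-\zeta^k$ has continuous partial derivatives. Using constant controls, we then get

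$$\nabla(\zeta^j-\zeta^k)\cdot v=L^k-L^j .$$

Let $(\theta_k)$ be a smooth partition of unity subordinate to the cover, and put $\zeta=\sum_k\theta_k\zeta^k$. The function $\zeta^j-\zeta=\sum_k\theta_k(\zeta^j-\zeta^k)$ is $C^1$ in $B_j$. The continuous functions $L^j+\nabla(\zeta^j-\zeta)\cdot v$ agree on overlaps, and so define $L$ on $O\times U$. Formula (3) holds for arcs in a single ball, and by additivity for all arcs in $O$. $\square$

## 5 Auxiliary semigroups

In this section (H₁)-(H₃) hold. After composition with $\arctan$, we may assume that $J$ is bounded. Put

$$M_x=J(\mathcal A(x,x)),\qquad e_x=J(1_x).$$

**Lemma 5.1.**

*(i) Fix $\alpha\in\mathcal A(x,b)$ and $\beta\in\mathcal A(b',x')$. The map $J(\gamma)\mapsto J(\alpha\gamma\beta)$ is well defined, nondecreasing and continuous on the interval $J(\mathcal A(b,b'))$.*

*(ii) The rule $J(\lambda)*J(\lambda')=J(\lambda\lambda')$ defines a continuous, associative, nondecreasing operation on the interval $M_x$, with identity $e_x$.*

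*Proof.* (i) The map is well defined and nondecreasing by (H₂). Its domain and its image are intervals, because $\mathcal A(b,b')$ is connected. A monotone map with these properties is continuous.

(ii) By (i), the operation is well defined, and it is monotone and continuous in each variable. It is therefore jointly continuous. The other properties come from concatenation. $\square$

We use two classical results.

**Theorem 5.2.**

*(i) (Aczél [2].) A continuous group law on an open real interval is isomorphic to $(\mathbb R,+)$ by an increasing homeomorphism.*

*(ii) (Mostert and Shields [16].) Let $*$ be a continuous associative operation on $[e,z]$, with identity $e$ and absorbing element $z$. Then $*$ is commutative and its set $E$ of idempotents is closed. If $m\le p\le m'$ with $p\in E$, then $m*m'=m'$. If $(p,q)$ is a component of $[e,z]\setminus E$, then $[p,q]$ is a subsemigroup. It is isomorphic, by an increasing homeomorphism, either to $[0,+\infty]$ with addition or to $[0,1]$ with addition truncated at $1$.*

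**Proposition 5.3.** *For each $x$ there is a sign $\varepsilon(x)$ with the following property. Order $M_x$ by the values of $\varepsilon(x)J$. Then $M_x$ has a partition into intervals, called blocks, such that:*

*(i) each block is a subsemigroup, order isomorphic to $\{0\}$, $[0,+\infty)$ or $\mathbb R$ with addition;*

*(ii) $e_x$ lies in the lowest block, and only this block can be isomorphic to $\mathbb R$;*

*(iii) if $m$ lies in a lower block than $m'$, then $m*m'=m'*m=m'$.*

*In particular, $M_x$ is commutative.*

*Proof.* Write $M=M_x$ and $e=e_x$, and let $G$ be the group of invertible elements. The case $M=\{e\}$ is trivial.

**Step 1.** We choose the sign so that every $m\le e$ is invertible. If $e$ is an end point of $M$, we make it the minimum. Then $m*m'\ge\max(m,m')$, so $G=\{e\}$.

Suppose that $e$ is interior, and take $a<e<b$ in $M$. For $m$ near $e$ we have $m*a<e<m*b$. The intermediate value theorem gives a right inverse of $m$, and similarly a left inverse. So $G$ is a neighborhood of $e$. Multiplication by an element of $G$ is an increasing homeomorphism of $M$, hence $G$ is open in $\mathbb R$.

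If $g\le m\le g'$ with $g,g'\in G$, then $m*g'^{-1}\le e\le m*g^{-1}$, and the same argument gives $m\in G$. Thus $G$ is an open interval, isomorphic to $\mathbb R$ by Theorem 5.2(i).

An end point of $G$ that belongs to $M$ is fixed by left and right multiplication by $G$. If both end points $p,p'$ belonged to $M$, continuity would give both $p*p'=p$ and $p*p'=p'$. So $M\setminus G$ lies on one side of $G$, and we choose the sign so that it lies above. When $M=G$ we take $\varepsilon(x)=1$.

**Step 2.** On the subsemigroup $M^+=\{m\ge e\}$ we have $m*m'\ge\max(m,m')$. If $\sup M^+$ belongs to $M^+$, it is absorbing. Otherwise we adjoin it as an absorbing element, and the operation remains continuous. Theorem 5.2(ii) now applies.

Truncated addition cannot occur. Indeed, the element $m$ corresponding to $1/2$ would satisfy $m\ne m*m=m*m*m$, contrary to (H₃).

Take as blocks the intervals $[p,q)$ given by the theorem and the remaining idempotents. If $G$ is nontrivial, the first of these blocks is $[e,p_0)$ with $p_0=\sup G$, and we replace it by $G$. For $g\in G$ and $m'\ge p_0$ in $M$ we have $g*m'=g*p_0*m'=m'$, and likewise on the right. This completes the proof of (iii). $\square$

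From now on $M_x$ carries this order, and $\varepsilon(x)=1$ whenever $M_x$ is a group.

**Definition 5.4 (Stages).** *A stage at $x$ is a set $F=\{m\in M_x:m<q\}$, where $q>e_x$ is idempotent. The set $M_x$ itself is also called a stage if it has a highest block and this block is not a point.*

A stage is an open subset of $M_x$, is a union of blocks, and has no largest element. If it has a highest block, let $g_F:F\to\mathbb R$ be an isomorphism from Proposition 5.3(i) on that block, extended by $0$ to the lower blocks. Otherwise put $g_F=0$. In both cases $g_F$ is a continuous nondecreasing homomorphism.

Every block that is not a point is the highest block of exactly one stage. Any two distinct blocks are separated by a stage: take for $q$ the minimum of the higher one.

**Lemma 5.5.**

*(i) Every stage $F$ satisfies*

$$m*m'\in F\iff m\in F\text{ and }m'\in F.\tag{6}$$

*Conversely, an open set $F\ne M_x$ that contains $e_x$ and satisfies (6) is a stage.*

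*(ii) Every continuous real homomorphism on a stage $F$ is a multiple of $g_F$. If $M_x$ has a nonzero continuous real homomorphism, then $M_x$ is a stage.*

*Proof.* (i) The first assertion follows from Proposition 5.3. For the converse, (6) shows that $F$ contains the invertible elements. If $e_x\le m\le m'\in F$, then $m*e_x\le m'\le m*m'$. So $m'=m*m''$ for some $m''$, and $m\in F$. Since $F$ is open, it has the form $\{m<q\}$ with $q\in M_x$ and $q>e_x$. Finally, $q\le q*q=\lim_{m\uparrow q}m*m\le q$.

(ii) By Proposition 5.3(iii), a real homomorphism vanishes on every block that lies below another block of its domain. It also vanishes on idempotents. On a highest block, it is a continuous solution of Cauchy's equation. $\square$

We now transfer the stages to the state space.

**Definition 5.6 (Wells).** *The well of a stage $F$ at $x$ is the union of the trajectories of all loops $\lambda$ at $x$ with $J(\lambda)\in F$.*

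**Proposition 5.7.** *Let $W$ be the well of a stage $F$ at $x$.*

*(i) The set $W$ is open and connected. A loop $\lambda$ at $x$ lies in $W$ if and only if $J(\lambda)\in F$.*

*(ii) There is a continuous $L:W\times U\to\mathbb R$ with $g_F(J(\lambda))=\int_\lambda L$ for all such loops.*

*(iii) For every $b\in W$, the set $W$ is the well of a stage $F'$ at $b$, and $\varepsilon(b)=\varepsilon(x)$. Moreover, $g_{F'}\ne0$ if and only if $g_F\ne0$. In that case there is $k>0$ with $\int_\lambda L=k\,g_{F'}(J(\lambda))$ for all loops $\lambda$ at $b$ in $W$.*

*Proof.* For a loop $\lambda$ at $x$, put $g(\lambda)=g_F(J(\lambda))$ if $J(\lambda)\in F$, and $g(\lambda)=+\infty$ otherwise. By (6), $g$ is additive. It is finite on an open set of loops at $x$, and continuous there.

**Step 1.** We extend $g$ to arcs with end points in $W$. Let $\alpha,\alpha'\in\mathcal A(x,b)$ and $\beta,\beta'\in\mathcal A(b,x)$, with $g(\alpha\beta)<+\infty$. Since $M_b$ is commutative, (H₂) gives

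$$\alpha(\beta\alpha')(\beta'\alpha)\beta\sim\alpha(\beta'\alpha)(\beta\alpha')\beta .$$

Regroup each side into three loops at $x$, apply $g$, and cancel $g(\alpha\beta)$ once. We obtain

$$g(\alpha\beta)+g(\alpha'\beta')=g(\alpha\beta')+g(\alpha'\beta)\quad\text{in }\mathbb R\cup\{+\infty\}.\tag{7}$$

For each $b\in W$, choose $\alpha_b\in\mathcal A(x,b)$ and $\beta_b\in\mathcal A(b,x)$ with $g(\alpha_b\beta_b)<+\infty$. Take $\alpha_x=\beta_x=1_x$. For $\gamma\in\mathcal A(b,b')$ with $b,b'\in W$, define

$$A(\gamma)=g(\alpha_b\gamma\beta_{b'})-g(\alpha_{b'}\beta_{b'}).$$

Then $A=g$ on loops at $x$. Let $\gamma'\in\mathcal A(b',b'')$ with $b''\in W$. Apply (7) at $b'$, with $\alpha=\alpha_{b'}$, $\beta=\beta_{b'}$, $\alpha'=\alpha_b\gamma$ and $\beta'=\gamma'\beta_{b''}$. This gives

$$A(\gamma\gamma')=A(\gamma)+A(\gamma').$$

**Step 2.** We prove (i). By definition, $W$ is connected, and an arc with finite $A$ lies in $W$.

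Let $b\in W$. By continuity, $A$ is finite on all loops at $b$ of small duration. Every arc of small duration starting near $b$ can be completed by two segments into such a loop. Hence $W$ contains a neighborhood of $b$ and, by additivity, $A$ is finite on all these arcs.

By compactness, every arc in $W$ is a finite concatenation of arcs of this kind. Thus, for arcs with end points in $W$,

$$A(\gamma)<+\infty\iff\gamma\text{ lies in }W.\tag{8}$$

**Step 3.** We prove (ii). Let $\lambda_n\to\lambda$ be loops in $W$, based at points $b_n\to b$. Then

$$A(\lambda_n)=A(\sigma_{b,b_n}\lambda_n\sigma_{b_n,b})-A(\sigma_{b,b_n}\sigma_{b_n,b})\longrightarrow A(\lambda),$$

because $A$ is continuous on the loops in $W$ based at the fixed point $b$. Theorem 4.1 gives $L$ with $A(\lambda)=\int_\lambda L$ for all loops in $W$.

**Step 4.** We prove (iii). On loops at $b$ we have $A(\lambda)=g(\alpha_b\lambda\beta_b)-g(\alpha_b\beta_b)$. By Lemma 5.1(i), this equals $h(J(\lambda))$ for a homomorphism $h:M_b\to\mathbb R\cup\{+\infty\}$. The function $h$ is nondecreasing for the order given by $\varepsilon(x)J$. The set $F'=\{h<+\infty\}$ is open, satisfies (6), and $h$ is continuous on it.

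For a loop $\lambda$ at $x$ in $W$, we have $A(\lambda)=A(\beta_b\lambda\alpha_b)-A(\beta_b\alpha_b)$. Hence $g_F\ne0$ implies that $h$ is not identically zero on $F'$.

Suppose first that $F\ne M_x$. Then $W\neq\mathbb R^N$ by (i), so $F'\ne M_b$ by (8). By Lemma 5.5(i), $F'$ is a stage. It is a proper nonempty lower set for both $\varepsilon(x)J$ and $\varepsilon(b)J$, so the two signs agree.

Suppose next that $F=M_x$. Then $W=\mathbb R^N$ and $g_F\ne0$, so $F'=M_b$ is a stage by Lemma 5.5(ii). If $M_x$ is not a group, then $g\ge0$. The homomorphism $h$ is then bounded below, hence nonnegative. It follows that $M_b$ is not a group and that $h$ is a positive multiple of $g_{F'}$. So the signs agree. If $M_x$ is a group, then so is $M_b$, by the same argument with $x$ and $b$ exchanged, and both signs equal $1$.

In all cases, (8) shows that the well of $F'$ is $W$, since $W$ is open and connected. By Lemma 5.5(ii), $h=k\,g_{F'}$ on $F'$. If $g_F\ne0$, then $g_{F'}\ne0$, and $k>0$ because the signs agree. Exchanging $x$ and $b$ shows that $g_{F'}\ne0$ implies $g_F\ne0$. $\square$

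## 6 Characterization of the criteria

**Theorem 6.1.** *Assume that (H₁) holds. Then $J$ satisfies (H₂) and (H₃) if and only if it is represented by a Bolza-max structure.*

*Proof.* Sufficiency is Proposition 3.2. Assume (H₂) and (H₃).

**Step 1. Construction.** By Proposition 5.7, the wells containing a point $x$ correspond bijectively to the stages at $x$. In particular, two wells are either nested or disjoint.

Call a well *active* if $g_F\neq0$. This property does not depend on the base point. Each point belongs to at most countably many active wells, because they correspond to disjoint nondegenerate intervals of $M_x$. Every well contains a rational point. Hence the active wells form an at most countable family $O_1,O_2,\dots$. Let $L_i$ be a Lagrangian given by Proposition 5.7 for $O_i$.

Fix a countable base $(B_k)_{k\ge1}$ of open balls of $\mathbb R^N$. For a well $W$, put

$$\chi(W)=\sum_{k:\,B_k\subset W}2^{-k}+\sum_{i:\,O_i\subsetneq W}2^{-i}.$$

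The function $\chi$ is strictly increasing for inclusion, and

$$O_i\subsetneq W\ \Longrightarrow\ \chi(W)\ge\chi(O_i)+2^{-i}.\tag{9}$$

Define

$$\psi(x)=\inf\{\chi(W):W\text{ is a well containing }x\},\qquad c_i=\chi(O_i).$$

The set $\{\psi<c\}$ is the union of the wells with $\chi<c$, so $\psi$ is upper semicontinuous. The sign $\varepsilon$ of Proposition 5.3 is constant on each well, hence locally constant on $\{\psi<+\infty\}$.

For every arc,

$$\Psi(\gamma)=\inf\{\chi(W):\gamma\text{ lies in the well }W\}.\tag{10}$$

The inequality $\le$ is clear. If $\Psi(\gamma)<c$, finitely many wells with $\chi<c$ cover the trajectory. The maximal ones among them are disjoint, so by connectedness one of them contains it. This proves (10). In particular, an arc is on plateau $i$ exactly when $O_i$ is the smallest well in which it lies.

**Step 2. Conditions (S₁) and (S₂).** Clearly $\psi\le c_i$ on $O_i$. A well containing a boundary point of $O_i$ meets $O_i$ and is not contained in it. It therefore contains $O_i$ strictly. By (9), $\psi\ge c_i+2^{-i}$ on the boundary. This is (S₁).

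Let $\lambda$ be a loop in $O_i$ through a point $b$ with $\psi(b)<c_i$. Starting the loop at $b$ does not change its integral. The point $b$ lies in a well smaller than $O_i$, so the stage $F$ of $O_i$ at $b$ contains a smaller stage. Hence $g_F\ge0$, and $g_F$ vanishes on all smaller stages. Proposition 5.7(iii) and (10) now give (S₂).

**Step 3. Loops.** We prove (2) for two loops $\lambda,\lambda'$ at $x$.

Suppose that $J(\lambda)$ lies in a lower block than $J(\lambda')$. Some well $W$ contains $\lambda$ but not $\lambda'$, and every well containing $\lambda'$ contains $W$ strictly. If $\lambda$ lies in a well smaller than $W$, then

$$\Psi(\lambda)<\chi(W)\le\Psi(\lambda').$$

Otherwise $J(\lambda)$ belongs to a highest block of the stage of $W$. Then $W$ is active, and (9) again gives $\Psi(\lambda)<\Psi(\lambda')$.

Suppose that the two values lie in the same block. The loops then lie in the same wells, so $\Psi(\lambda)=\Psi(\lambda')$. If the block is a point, the costs are equal and neither loop is on a plateau. Otherwise the block is the highest block of a stage $F$, and both loops are on the corresponding plateau. There $\Phi$ is a positive multiple of $g_F\circ J$, and $g_F$ is strictly increasing on the block. Thus (2) holds for loops.

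**Step 4. Strict inequalities.** Let $\gamma,\gamma'\in\mathcal A(x,x')$ with $\Theta(\gamma)<\Theta(\gamma')$. Appending $\bar\gamma$ changes neither value of $\Psi$. If these two values are equal, then by (1) both arcs are on the same plateau, and the same number is added to both values of $\Phi$. Hence

$$\Theta(\gamma\bar\gamma)<\Theta(\gamma'\bar\gamma).$$

By Step 3, $\varepsilon(x)J(\gamma\bar\gamma)<\varepsilon(x)J(\gamma'\bar\gamma)$. By (H₂), this forces $\varepsilon(x)J(\gamma)<\varepsilon(x)J(\gamma')$.

**Step 5. Ties at a finite level.** Suppose that $\Theta(\gamma)=\Theta(\gamma')$ and $\Psi(\gamma)<+\infty$. Write $\gamma=\alpha\beta$, cutting at a point $b$ with $\psi(b)=\Psi(\gamma)$.

Since $b$ lies in a well, $M_b$ has elements above $e_b$. Choose loops $\lambda_n$ at $b$ whose values are above $e_b$ and converge to it. By Step 3, $\Theta(\lambda_n)>\Theta(1_b)=(\psi(b),0)$. So either $\Psi(\lambda_n)>\Psi(\gamma)$, or $\lambda_n$ and $\gamma$ are on the same plateau and $\Phi(\lambda_n)>0$. In both cases

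$$\Theta(\alpha\lambda_n\beta)>\Theta(\gamma)=\Theta(\gamma').$$

Step 4 gives $\varepsilon(x)J(\alpha\lambda_n\beta)>\varepsilon(x)J(\gamma')$. By Lemma 5.1(i), the left side tends to $\varepsilon(x)J(\gamma)$. Exchanging $\gamma$ and $\gamma'$, we conclude that $\gamma\sim\gamma'$.

**Step 6. Ties at the level $+\infty$.** Let $\psi(b)=+\infty$. By Step 3, all loops at $b$ have the cost of $1_b$. Let $\beta,\beta'\in\mathcal A(b,x')$. The loops $\bar\beta\beta$ and $\bar\beta\beta'$ both have $\Theta=(+\infty,0)$, so they have the same cost. Therefore

$$\beta'\sim\beta\bar\beta\beta'\sim\beta\bar\beta\beta\sim\beta .$$

In the same way, all arcs from a given point to $b$ have the same cost.

Now let $\gamma,\gamma'\in\mathcal A(x,x')$ with $\Psi(\gamma)=\Psi(\gamma')=+\infty$. Write $\gamma=\alpha\beta$ and $\gamma'=\alpha'\beta'$, cutting at points $b$ and $b'$ where $\psi=+\infty$. Then

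$$\gamma\sim(\alpha\,\sigma_{b,b'})(\sigma_{b',b}\,\beta)\sim\alpha'\beta'=\gamma'.$$

Steps 4 to 6 prove (2). $\square$

## 7 Consequences for optimal control problems

Two criteria are called *equivalent* if they rank each set $\mathcal A(x,x')$ in the same way. Each of the two natures considered in [6] can now be recognized without a formula.

**Corollary 7.1.** *Assume that (H₁) and (H₂) hold.*

*(i) The implication in (H₂) is an equivalence if and only if $J$ is equivalent to $\gamma\mapsto\int_\gamma L$ for a continuous $L:\mathbb R^N\times U\to\mathbb R$.*

*(ii) The relations $J(1_x)\le J(\lambda)=J(\lambda\lambda)$ hold for every $x$ and every loop $\lambda$ at $x$ if and only if $J$ is equivalent to $\gamma\mapsto\max_s\psi(\mathbf y(s))$ for an upper semicontinuous $\psi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$.*

*Proof.* In both cases the stated costs have the stated property, and this property implies (H₃). We use the structure constructed in Theorem 6.1.

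(i) The semigroup $M_x$ is cancellative, so $e_x$ is its only idempotent. The only possible well is therefore $\mathbb R^N$. If there is no well, take $L=0$. Otherwise $\psi$ and $\varepsilon$ are constant, all arcs are on one plateau, and we take $L=\varepsilon L_1$.

(ii) All blocks are points, so there is no plateau. Since $e_x$ is the minimum of $M_x$ for the usual order, $\varepsilon(x)=1$. $\square$

Let $\mathcal S$ be any subset of $\mathcal A(x,x')$. For example, $\mathcal S$ may be the set of trajectories of a control system as in Remark 2.2, with fixed horizon, fixed end points and arbitrary state constraints.

**Corollary 7.2.** *Assume that (H₁)-(H₃) hold, and take a structure representing $J$.*

*(i) Suppose that $\varepsilon(x)=1$. An arc $\gamma^*$ minimizes $J$ on $\mathcal S$ if and only if it minimizes $\Psi$ on $\mathcal S$ and minimizes $\Phi$ among the minimizers of $\Psi$. If such an arc is on plateau $i$, it is a Pareto optimal solution of*

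$$\min\Big\{\Big(\int_\gamma L_i,\ \max_s\psi(\mathbf y(s))\Big):\ \gamma\in\mathcal S,\ \gamma\text{ lies in }O_i\Big\}.$$

*If $\varepsilon(x)=-1$, the same statements describe the maximizers of $J$.*

*(ii) The value $J(\gamma)$ depends only on the end points of $\gamma$ and on its occupation measure on $\mathbb R^N\times U$.*

*Proof.* Assertion (i) follows from (2), since a lexicographic minimum is Pareto optimal. For (ii), these data determine the set of visited states and all integrals along the arc. Hence they determine $\Theta(\gamma)$. $\square$

In the same way, consider a bi-objective problem on $\mathcal S$ with one criterion as in Corollary 7.1(i) and one as in Corollary 7.1(ii). It has exactly the same Pareto solutions as a problem with a Bolza cost and a maximum running cost. The data obtained are continuous and upper semicontinuous, respectively. The Lipschitz continuity used for the Hamilton-Jacobi theory in [6] is an additional assumption.

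## 8 Examples

### 8.1 Criteria that combine the natures

Let $\psi_0:\mathbb R^N\to\mathbb R$ be continuous, and regard $\{\psi_0\le0\}$ as a safe region. Consider

$$J(\gamma)=\min\Big(0,\max_s\psi_0(\mathbf y(s))\Big)+\int_0^\tau\max\big(0,\psi_0(\mathbf y(s))\big)\,ds .$$

This continuous criterion ranks safe arcs by their margin and unsafe arcs by their accumulated violation. It is represented by $\psi=\min(0,\psi_0)$, $\varepsilon=1$, and the single plateau $(0,\mathbb R^N)$ with $L=\max(0,\psi_0)$. By Proposition 3.2, it satisfies (H₂) and (H₃). So one criterion can use both components of $\Theta$.

Next, let $J(\gamma)$ be the value of $\psi_0\circ\mathbf y$ closest to $0$. This continuous criterion is represented by $\psi=1/|\psi_0|$, with no plateau. The sign is $1$ where $\psi_0<0$ and $-1$ where $\psi_0>0$. So the sign need not be constant.

### 8.2 Criteria outside the hypotheses

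The following familiar criteria are not covered by Theorem 6.1.

- The essential supremum of a nonconstant continuous function of the control violates (H₁).
- The discounted cost $\int_0^\tau e^{-s}\ell\,ds$ satisfies the replacement property for pieces of equal duration, but in general not (H₂).
- The cost $\max_t\int_0^t\ell\,ds$ satisfies the replacement property for final pieces, but in general not (H₂).
- The truncated duration $\min(\tau,1)$ satisfies (H₁) and (H₂), but not (H₃).

## 9 Conclusion

We have described all autonomous criteria on relaxed arcs that are continuous, satisfy the principle of optimality for pieces of arbitrary duration, and do not saturate. Up to a sign and an increasing change of scale, both depending on the end points, they are lexicographic combinations of one maximum running cost and at most countably many Bolza costs. Within this class, the two natures of objective considered in [6] generate all the others, and the existence of continuous Lagrangians follows from the principle of optimality and continuity.

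We have not classified saturating criteria, nor criteria for which replacement is allowed only for final pieces or only for pieces of equal duration. The examples of Section 8.2 show that each of these classes is strictly larger.
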